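# Tight Bounds for School Bus Scheduling with a Common Menu of Start Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Chopra and Smilowitz gave a time-indexed formulation of the school bus scheduling problem (SBSP) whose rounding guarantee allows restrictions on school start times. We study the case in which all schools choose from one common menu of start times in a horizon of length $T$. Let $B$ be the larger of the LP value and the maximum number of routes in a school. We prove that the worst-case ratio of the optimal number of buses to $B$ is
$$\Theta\!\left(\frac{(\log\log T)^2}{\log\log\log T}\right).$$
The lower bound holds with time windows of length zero, and uses irregular menus and schools whose size grows with $T$. The upper bound holds for all time windows and is attained deterministically in time polynomial in the size of the formulation. We also prove that, with times written in binary, the problem is NP-hard to approximate within any constant factor.

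## 1. Introduction

A school district saves buses by letting its schools start at different times, but it seldom allows every start time. A simple policy is to fix one list of permitted times and let any school use any of them. This paper asks how much such a list can weaken linear programming (LP) estimates of the fleet size.

Zeng, Chopra and Smilowitz [14] formulate the SBSP as a time-indexed integer program, called ILP2. Let $z_{LP}$ be the value of its relaxation, $R_{max}$ the largest number of routes in a school, and $T$ the number of time periods. They prove
$$OPT\le z_{LP}+R_{max}\log(2T)+\sqrt{2R_{max}\log(2T)\,z_{LP}}. \tag{1}$$
They point out that restrictions on start times leave this guarantee intact, and their experiments use one list of start times for all schools. We isolate this version of the problem.

**Problem 1 (SBSP with a common menu).** We are given schools, their routes and time window lengths, and a nonempty set $P$ of permitted start times. Each school must start at a time in $P$, and its routes must arrive within its window before that time. Routes served by one bus may not overlap. The objective is to use as few buses as possible.

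As in the main model of [14], transition times are constant and are included in the route lengths. Write
$$B=\max\{z_{LP},R_{max}\},\qquad \gamma(T)=\frac{(\log\log T)^2}{\log\log\log T}\quad(T\ge16).$$
The term $R_{max}$ is needed in any such comparison, since the LP can spread a single large school over the whole horizon. When all windows have length zero, $B\le OPT$.

Our contributions are the following.

1. We construct instances of Problem 1 with zero windows in which $OPT=\Omega(\gamma(T))\,B$ (Theorem 1). Thus (1) cannot be improved to $OPT=O(z_{LP}+R_{max})$, even when all schools have the same options.
2. We give a deterministic algorithm, polynomial in $T$ and the number of routes, that uses $O(\gamma(T))\,B$ buses for every common menu and all windows (Theorem 2). Hence the lower bound is tight. The worst-case factor given by (1) is $O(\log T)$, although (1) remains the better bound when $z_{LP}$ is much larger than $R_{max}\log T$.
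3. We show that Problem 1 with zero windows is NP-hard to approximate within any constant when times are written in binary. If the running time may be polynomial in $T$, a constant factor is still impossible unless NP has quasi-polynomial-time algorithms (Theorem 3).

Table 1 places the result between two elementary cases, which are explained in Section 3.

| Permitted start times | Worst-case $OPT/B$ |
|---|---|
| Common and evenly spaced | $\Theta(1)$ |
| **Common and arbitrary (this paper)** | $\Theta((\log\log T)^2/\log\log\log T)$ |
| Specific to each school | $\Theta(\log T/\log\log T)$ |

*Table 1: Strength of the relaxation with zero windows.*

Section 2 reviews related work and Section 3 describes the formulation. Section 4 proves the lower bound, Section 5 gives the matching algorithm, and Section 6 proves hardness. Section 7 discusses what remains open.

## 2. Literature Review

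### 2.1 School Bus Scheduling Problem

Desrosiers et al. [7] express the fleet size as the peak number of routes in operation. Fügenschuh [8], Bertsimas et al. [2], and Banerjee and Smilowitz [1] develop optimization models for choosing start times. The closest work is [14]. Besides (1), its first arXiv version gives a greedy 3-approximation for zero windows and unrestricted start times. Theorems 1 and 3 show that this constant factor does not extend to common menus.

### 2.2 Machine Scheduling and Bin Packing

In machine minimization, each job has its own set of permitted intervals. Chuzhoy et al. [4] show that the natural LP has gap $\Theta(\log n/\log\log n)$, and use a stronger relaxation for jobs with release times and deadlines. Yaw [13] recently improved their approximation ratio. Chuzhoy and Naor [5] prove $\Omega(\log\log n)$ hardness for explicitly listed intervals, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Common forbidden start times on one machine are studied by Billaut and Sourd [3].

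We borrow from [4, 5] the idea of nesting smaller instances under the intervals of longer jobs. Their constructions tell each job where it may go, which Problem 1 does not allow. Our main new device, the tag, confines most schools to chosen parts of the menu through route lengths alone.

Our algorithm groups similar items, as is usual in bin packing [9], and uses conditional expectations [11]. Lemma 4 is close in spirit to the algorithmic concentration of measure of Mahloujifar and Mahmoody [10].

## 3. Formulation of the SBSP with a Common Menu

### 3.1 Preliminaries

From now on, $\log$ has base 2. We reverse time, so that $P\subseteq\{0,\dots,T-1\}$. A *configuration* of a school $s$ with window length $l_s$ consists of a start time $b\in P$ and, for each of its routes, a start time in $[b,\min\{b+l_s,T-1\}]$. A route of length $r$ that starts at $t$ occupies $[t,t+r)$. We may assume $1\le r\le T$.

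The *load* at a time is the number of routes occupying it. The number of buses needed is the maximum load [7]. No time after $T-1$ has a larger load than $T-1$.

By Theorem 1 of [14], the relaxed constraints of ILP2 for one school describe the convex hull of its configurations. Forbidding start times passes to a face of this polytope. Hence an LP solution is a distribution over configurations for each school, and $z_{LP}$ is the least possible maximum expected load. The threshold rounding of [14, Propositions 2 and 3] provides such distributions with supports of polynomial size.

### 3.2 Two Elementary Cases

Suppose that windows are zero and all times are permitted. Let $a$ be the total route length divided by $T$. All routes lie in $[0,2T)$, so $a\le2z_{LP}$. The greedy rule of [14] starts each school in turn at the first time whose current load is at most $a$. Such a time exists, and the start times are nondecreasing, so $OPT\le a+R_{max}\le3B$. An evenly spaced menu reduces to this case by rescaling time and rounding lengths up.

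Now allow each school its own menu. Build a complete $k$-ary tree of intervals of depth $k$ on $T=k^k$ periods. For each internal node, create a school with one route that must occupy a child of that node. Then $B=1$ and $OPT=k$. This is the standard example, and randomized rounding [12] gives the matching upper bound.

## 4. A Lower Bound for the Formulation

**Theorem 1 (Integrality Gap).** *There is a constant $c>0$ such that, for every sufficiently large $T$, some instance of Problem 1 with horizon $T$ and zero windows has $OPT\ge c\,\gamma(T)\,B$.*

The instance has $L=\Theta(\gamma(T))$ nested levels of schools. In the LP each level adds a load of order $B/L$, whereas any schedule stacks one school from every level at some time.

### 4.1 Patterns and Tags

A *bundle* of weight $x$ and length $q$ is a set of $xK$ routes of length $q$ in one school. Here $K$ is a common denominator of all weights used. In this section and in Section 6, windows are zero and loads are measured in units of $K$.

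Fix integers $\beta$ and $H$, and put $u_d=\beta^{H-d}$. A *cell* of depth $d$ is an interval $[iu_d,(i+1)u_d)\subseteq[0,\beta^H)$ with $i$ an integer. Its *children* are its subcells of depth $d+1$, numbered $0,\dots,\beta-1$ from the left. In each construction, $H$ is the largest depth used. A bundle of length at least $u_d$ that starts in a cell of depth $d$ occupies the last time of that cell.

Fix positive integers $p,A,D$ with $2\le D<\beta$, and a rational $\varepsilon>0$. A *word* is a sequence
$$w=(a_1,\,A+1-a_1,\,\dots,\,a_p,\,A+1-a_p),\qquad a_i\in\{1,\dots,A\}.$$
There are $A^p$ words. If $w'\ne w$, then $w'_i<w_i$ for some $i$.

Let $y$ be a cell of depth $d$, and put $d_i(w)=d+(i-1)A+w_i$ for $1\le i\le2p$. The *pattern* of $w$ in $y$ is obtained by descending from $y$ to depth $d+2pA$. On entering one of the depths $d_i(w)$ we keep children $0,\dots,D-1$. On entering any other depth we keep only child $0$. The pattern has $N=D^{2p}$ *leaves*, whatever the word.

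To *tag* a set of $J\ge N$ schools with $w$, we give each school, for every $i\le 2p$, a bundle of length $u_{d_i(w)}$ and weight $\varepsilon D^i/J$. This adds weight at most $2p\varepsilon$ to each school.

**Lemma 1.** *Let $y$ contain the pattern of $w$.*

*(a) Suppose that $J$ schools are tagged with $w$, and that in expectation $J/N$ of them start in each leaf. Then their tags stay inside $y$ and have expected load at most $4p\varepsilon$ at every time.*

*(b) Consider schools tagged with words other than $w$, all with the same parameters $d,p,A,D,\varepsilon,J$. In a schedule of load at most $L$, at most $2pLJ/(\varepsilon D)$ of them start in leaves of $y$.*

**Proof.** (a) The pattern keeps $D^i$ cells of depth $d_i(w)$. The $i$-th bundles starting in one such cell have expected total weight $\varepsilon$. They meet only that cell and its next sibling, which exists because $D<\beta$. So each of the $2p$ indices contributes at most $2\varepsilon$.

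(b) For each such school, with word $w'$, choose an index $i$ with $w'_i<w_i$. Its $i$-th bundle has length at least $u_{d_i(w)-1}$. It therefore occupies the last time of one of the $D^{i-1}$ cells kept at depth $d_i(w)-1$. Hence at most $D^{i-1}L/(\varepsilon D^i/J)=LJ/(\varepsilon D)$ schools choose $i$. ∎

### 4.2 The Instance

Let $\lambda$ be a large power of two, and set
$$h=\lfloor\lambda/\log\lambda\rfloor,\quad L=h\lambda,\quad k=4L^2\le\lambda^4,\quad \varepsilon=2^{-7\lambda},\quad A=2^{88\lambda},\quad\beta=2^{23\lambda^2}.$$
A *gadget* is applied to a set of *input* cells of equal depth. It creates schools, divided into levels, and selects *output* cells of equal depth inside the inputs.

**Basic gadget $C_1$.** Given $X$ inputs of depth $d$, the outputs are children $0,\dots,k-1$ of every input. There is one level, with $4LX$ schools. Each school has a *main bundle* of weight $1$ and length $2u_{d+1}$.

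**Composition $G'\circ G''$.** Suppose that the two gadgets have $\ell$ levels in total. Apply $G'$ to the inputs, and let $Y$ be the number of its outputs. Set
$$p=\lceil\log Y/(88\lambda)\rceil,\qquad D=2^{22\lambda\lceil\ell/h\rceil}.$$
Give the outputs of $G'$ distinct words. For each such output $y$:

1. place the pattern of its word in $y$;
2. apply a separate copy of $G''$ to the $N$ leaves;
3. tag each level of this copy with the word of $y$.

Tagging is possible because every level of a gadget has at least as many schools as the gadget has inputs. Corresponding levels of the $Y$ copies together form one level of the composition, and these levels follow those of $G'$. The outputs are the outputs of all the copies. Note that
$$\log N\le\lceil\ell/h\rceil\left(\tfrac12\log Y+44\lambda\right). \tag{2}$$

Define
$$C_{\ell+1}=C_1\circ C_\ell\quad(\ell<h),\qquad G_0=C_h,\qquad G_{i+1}=G_i\circ G_i.$$
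The instance is $G_{\log\lambda}$ applied to the cell of depth $0$. It has $L$ levels. Its outputs have depth $H$, so they are single times, and they form the menu $P$. For every copy of a gadget in the construction, each menu time in its inputs lies in one of its outputs.

### 4.3 Analysis

**Proposition 1.** *Every composition has $p\le2^{6\lambda}$, and $\log\log(\beta^H)\le96\lambda$.*

**Proof.** We first show that on at most $2^x$ inputs, $C_\ell$ has at most $2^{2x+90\lambda\ell}$ outputs. This holds for $\ell=1$ because $\log k\le\lambda$. For $C_{\ell+1}$ we have $\log Y\le x+\lambda$. By (2) and induction, the logarithm of the number of outputs is at most
$$\log Y+2\left(\tfrac12\log Y+44\lambda\right)+90\lambda\ell\le2x+90\lambda(\ell+1).$$

Next let $x\ge\lambda^3$. We claim that on at most $2^x$ inputs, $G_i$ has at most $2^{g_ix}$ outputs, where $g_0=4$ and $g_{i+1}=2^{i+2}g_i^2$. The case $i=0$ follows from the bound on $C_h$. In $G_{i+1}$ we have $\log Y\le g_ix$, so (2) gives $\log N\le2^{i+1}g_ix$. The logarithm of the number of outputs is then at most $g_ix+2^{i+1}g_i^2x\le g_{i+1}x$.

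The recurrence gives $\log g_i=5\cdot2^i-i-3$. Hence $\log|P|\le2^{5\lambda}\lambda^3\le2^{6\lambda}$. Every $Y$ is at most $|P|$, which bounds $p$.

The total depth comes from $L$ basic gadgets and $L-1$ patterns. So $H\le L(1+2^{6\lambda+1}A)\le2^{95\lambda}$, and $H\log\beta\le2^{96\lambda}$. ∎

**Proposition 2.** *In units of $K$, we have $B\le4$.*

**Proof.** Each school was created by a copy of $C_1$. Let it start at a uniformly random menu time in the inputs of that copy. The numbers of leaves, outputs and schools do not depend on the words. Hence the expected number of schools of a given level is the same at all menu times.

In expectation, $4L/k=1/L$ schools of a copy of $C_1$ start in each of its outputs. A main bundle stays inside its input cell and meets at most three consecutive children. So the main bundles contribute expected load at most $3/L$ per level, and at most $3$ in total.

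Each level is tagged at fewer than $L$ steps of the recursion. At one step, the cells $y$ involved are disjoint. By Lemma 1(a), all tags together contribute at most $4L^2\,2^{6\lambda}\varepsilon\le1$. Thus $z_{LP}\le4$. Each school has weight at most $1+2L\,2^{6\lambda}\varepsilon\le2$. ∎

Now fix a schedule of load at most $L$. A school belonging to a copy of a gadget is *away* from that copy if it starts outside the inputs of the copy. A bundle *covers* a cell if it occupies all of it. Put $\rho_\ell=k^{1-2\ell}$.

**Proposition 3.** *Consider a copy of a gadget with $\ell$ levels. Suppose that at most a fraction $\rho_\ell$ of each level is away. Then at least a fraction $\rho_\ell$ of its outputs are covered by a main bundle from each of its levels.*

**Proof.** For $C_1$, at least $2LX$ schools start in outputs. At most $L$ start in any one output, since they all occupy its last time. Thus at most $LX$ start in children numbered $k-1$, and the others start in at least $X$ distinct outputs. The next sibling of each of these outputs is covered. This is a fraction $1/k=\rho_1$ of the outputs.

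Consider $G'\circ G''$, and let $\rho'$ and $\rho''$ be the values for its two parts. Then $\rho_\ell=\rho'\rho''/k$. By induction, at least $\rho'Y$ outputs of $G'$ are covered by all levels of $G'$.

By Proposition 1 and the inequality $h\log\lambda\le\lambda$,
$$\frac{2pL}{\varepsilon D}\le\frac{2^{14\lambda}}{D}\le2^{-8\lambda\lceil\ell/h\rceil}\le\lambda^{-8\ell}\le\rho_\ell .$$
Fix a level of $G''$, with $J$ schools in each of the $Y$ copies. A school that is away from its own copy either starts outside the inputs of the composition or starts in a leaf of a different word. There are at most $\rho_\ell YJ$ schools of the first kind by assumption, and at most $\rho_\ell YJ$ of the second kind by Lemma 1(b).

Apply Markov's inequality and take a union bound over the levels. The fraction of copies in which some level has more than a fraction $\rho''$ away is at most
$$2L\rho_\ell/\rho''=2L\rho'/k\le\rho'/2.$$
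So the induction hypothesis applies to at least $\rho'Y/2$ copies that lie in cells covered by all levels of $G'$. The fraction of outputs covered by all $\ell$ levels is at least $\rho'\rho''/2\ge\rho_\ell$. ∎

**Proof of Theorem 1.** Let $\lambda$ be the largest power of two with $96\lambda\le\log\log T$. The instance fits in the horizon by Proposition 1. No school is away from the outermost gadget. By Proposition 3, every schedule of load at most $L$ has a time occupied by $L$ main bundles. Hence $OPT\ge L$. Since $B\le4$ and $L=\Theta(\gamma(T))$, the theorem follows. ∎

## 5. A Matching Rounding Algorithm

**Theorem 2 (Rounding Guarantee).** *For every instance of Problem 1 with $T\ge16$ and arbitrary windows, a schedule with $O(\gamma(T))\,B$ buses can be found deterministically, in time polynomial in $T$ and the number of routes. For zero windows this is an $O(\gamma(T))$-approximation.*

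The algorithm works in rounds. A round schedules all but $n^{3/4}$ of the $n$ remaining schools with $O(\log\log T/\log\log\log T)\,B$ buses. The common menu lets a school use a start time that the LP proposed for a similar school.

In this section loads are measured in units of $B$, and notation from Section 4 is not used. Put
$$\Lambda=\max\{\lceil\log T\rceil+2,\ 153^2\},\qquad D=\Lambda^{20}.$$
Fix distributions for the $n$ remaining schools whose total expected load is at most $1$ at every time.

### 5.1 Classes, Slots and Checkpoints

Let $\phi_s(q)\le1$ be the number of routes of $s$ with length at least $q$, divided by $B$. Put $I=\lceil\log n/\log D\rceil$. For $1\le i\le I$, let $q_{s,i}$ be the largest power of two $q\ge1$ with $\phi_s(q)\ge D^{-i}$, or $0$ if there is none.

If $s$ starts at $b$, each of its routes has $W_s(b)=\min\{l_s+1,T-b\}$ possible start times. Choose a power of two $\omega_s$ such that the event
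$$E_s=\{\omega_s\le W_s(b)<2\omega_s\}$$
has probability at least $1/\Lambda$ under the distribution of $s$.

The *class* of $s$ is $(\omega_s,q_{s,1},\dots,q_{s,I})$. There are at most $\Lambda^{I+1}\le\Lambda^2n^{1/20}$ classes. A class $C=(\omega,q_1,\dots,q_I)$, which we identify with its set of schools, has the *template*
$$\psi_C(x)=\max\{D^{1-i}:0\le x<2q_i\},$$
where the maximum of the empty set is $0$. The template is at most $1$ and is nonincreasing for $x\ge0$.

A *slot* of $C$ is a random time $\tau_C=b+o$, drawn as follows. Choose $s\in C$ uniformly, draw its start time $b$ conditioned on $E_s$, and draw $o$ independently and uniformly from $\{0,\dots,\omega-1\}$.

**Lemma 2.** *(a) Any school of $C$ can start all its routes at any slot $\tau$ of $C$. Its load at time $t$ is then at most $\psi_C(t-\tau)+1/n$.*

*(b) For every $t$, we have $\sum_C|C|\,\mathbb E[\psi_C(t-\tau_C)]\le9D\Lambda^3$.*

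**Proof.** (a) The time $b$ is permitted because the menu is common. Also $b+o\le T-1$, and $o\le\omega-1\le l_s$ for every $s\in C$. So the configuration is feasible.

The load at $x=t-\tau\ge0$ is $\phi_s(x+1)$. Suppose that it exceeds $1/n\ge D^{-I}$. Take the least $i\ge1$ with $\phi_s(x+1)\ge D^{-i}$. Then $x<2q_i$, and $\phi_s(x+1)\le D^{1-i}\le\psi_C(x)$.

(b) For $s\in C$ we have $\psi_C(x)\le D\sum_q\phi_s(q)\mathbf 1[0\le x<2q]$, where $q$ ranges over the powers of two up to $T$. The sum in (b) is therefore at most
$$D\Lambda\sum_{\omega,q}\ \sum_{s:\,\omega_s=\omega}\phi_s(q)\Pr[E_s\text{ and }t-2q<b+o\le t],$$
where $b$ now has the unconditioned distribution of $s$.

Fix $\omega$ and $q$. The event requires $E_s$ and $t-2q-\omega<b\le t$. Given such a $b$, it has probability at most $\min\{1,2q/\omega\}$.

For such a $b$, all routes in the LP configuration of $s$ start in $(t-2q-\omega,\,t+2\omega)$. This interval is covered by at most $3+3\omega/q$ blocks of $q$ consecutive times. Routes of length at least $q$ that start in one block occupy its last time, so their expected total weight is at most $1$. Thus the inner sum is at most
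$$(3+3\omega/q)\min\{1,2q/\omega\}\le9.$$
There are at most $\Lambda^2$ pairs $(\omega,q)$. ∎

**Lemma 3.** *Let $f$ be the load function of one configuration. There is a function $g\ge0$ with $0\le f-g\le1/\Lambda$ that increases at no more than $\Lambda$ times, called checkpoints.*

**Proof.** Set $g(-1)=0$. If $f(t)>g(t-1)+1/\Lambda$, make $t$ a checkpoint and set $g(t)=f(t)$. Otherwise set $g(t)=\min\{g(t-1),f(t)\}$.

The difference $f-g$ is zero at each checkpoint, and in any step it grows by at most the increase of $f$. So each checkpoint accounts for more than $1/\Lambda$ of the total increase of $f$. This total is at most $R_{max}/B\le1$. ∎

### 5.2 A Selection Lemma

We need to control all classes at once, although the quantities involved need not be concentrated. The next lemma does so by deleting a few variables.

**Lemma 4.** *Let $\sigma_1,\dots,\sigma_n$ be independent random variables with finite supports. Let $F_1,\dots,F_M$ be nonnegative functions of them, which remain defined and do not increase when variables are deleted. Then we can delete at most $27M^{3/2}\sqrt n$ variables, and fix the others to values in their supports, so that*
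$$F_m\le\ln(3M)\,\mathbb E[F_m]\quad\text{for all }m.$$
*This takes polynomial time if the supports have polynomial size and conditional expectations can be computed in polynomial time.*

**Proof.** If $M>n$, delete everything. Otherwise, ignore the functions with mean zero, which vanish on every outcome, and process the variables in order.

Let $Z_m\ge0$ be the expectation of $F_m/\mathbb E[F_m]$ given the decisions made so far. Put $\Phi=\sum_me^{Z_m}$ and $\theta=1/(9\sqrt{nM})$. Initially $\Phi\le eM$, and we maintain $\Phi\le3M$.

Deleting the next variable increases no $Z_m$. If it lowers some $Z_m$ by at least $\theta$, delete it. Then $\Phi$ falls by at least $\theta$.

Otherwise, let $X_m(v)$ be the change in $Z_m$ when the variable is fixed to $v$. It has mean zero, and monotonicity gives $X_m(v)\ge-\theta$. Choose $v$ with $\sum_me^{Z_m}X_m(v)\le0$. The negative terms of this sum total at least $-\theta\Phi$, so the positive terms total at most $\theta\Phi$. Hence
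$$|X_m|\le\theta\Phi\le1\qquad\text{and}\qquad\sum_me^{Z_m}|X_m|\le2\theta\Phi.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the potential rises by at most $2\theta^2\Phi^2\le2M/(9n)$.

Therefore $\Phi\le(e+2/9)M<3M$ throughout. This bounds every $Z_m$ by $\ln(3M)$ and the number of deletions by $3M/\theta$. The slack in the last inequality lets us evaluate the exponentials with polynomially many bits. ∎

### 5.3 The Algorithm

Let $a\ge3$ be the least integer with $(a/e)^a\ge\Lambda^{27}$, so that $a=O(\log\Lambda/\log\log\Lambda)$. Let the schools draw independent configurations, with functions $f_s$ and $g_s$ as in Lemma 3. Define
$$F_0=\sum_{t=0}^{T-1}\prod_s\big(1+\Lambda(f_s(t)-g_s(t))\big),$$
$$F_C=\sum_{s\in C}\ \sum_{t\text{ checkpoint of }s}\ \prod_{s'\ne s}\big(1+(a-1)f_{s'}(t)\big).$$
A deleted school has zero load and no checkpoints. By independence,
$$\mathbb E[F_0]\le Te^{\Lambda},\qquad\mathbb E[F_C]\le|C|\Lambda e^a. \tag{3}$$
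A school is *overloaded* if the other schools have load more than $a$ at one of its checkpoints.

**Algorithm 1 (one round, for $\Lambda^{20}\le n\le T$).**

*Step 1.* Apply Lemma 4 to $F_0$ and the functions $F_C$. Keep the configurations of the schools that are neither deleted nor overloaded. Let $U_C$ be the set of overloaded schools in $C$.

*Step 2.* Create $2|U_C|$ independent slots for each class $C$, each carrying the template $\psi_C$. Let $F'_C$ be the sum, over the slots of $C$, of the template load of all other slots at the time of that slot. Deleted slots are omitted. Apply Lemma 4 to these functions.

*Step 3.* Call an undeleted slot *good* if the template load of the other slots at its time is at most $1$. Assign as many schools of $U_C$ as possible to distinct good slots of $C$. Postpone all schools that are still unscheduled.

Each function above is a sum of polynomially many products whose factors depend on one variable each. So its conditional expectations can be computed in polynomial time.

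**Proposition 4.** *Algorithm 1 creates load at most $a+7$ and postpones at most $n^{3/4}$ schools.*

**Proof.** In both uses of Lemma 4 we have $M\le2\Lambda^2n^{1/20}\le T$, so $\ln(3M)\le\Lambda$.

Consider the schools kept in Step 1. The sum of their functions $g_s$, if nonzero, attains its maximum at one of their checkpoints. It is therefore at most $a+1$. Since $1+x\ge2^x$ on $[0,1]$, the bound $F_0\le\Lambda Te^\Lambda$ gives $\sum_s(f_s-g_s)\le3$. So these schools have load at most $a+4$.

Similarly, $1+(a-1)x\ge a^x$ on $[0,1]$. Each overloaded school thus contributes at least $a^a$ to $F_C$, and
$$|U_C|\le|C|\Lambda^2(e/a)^a\le\Lambda^{-25}|C|.$$
By Lemma 2(b), the expected template load of all slots at any fixed time is at most $18/\Lambda^2\le1/(2\Lambda)$. By independence, $\mathbb E[F'_C]\le|U_C|/\Lambda$. After Step 2 we therefore have $F'_C\le|U_C|$.

It follows that at most $|U_C|$ undeleted slots of $C$ fail to be good. The number of unassigned schools in $U_C$ is then at most the number of deleted slots of $C$. There are at most $n$ slots in all, so the number of postponed schools is at most
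$$54\,(2\Lambda^2n^{1/20})^{3/2}\sqrt n\le153\,\Lambda^3n^{23/40}\le n^{3/4}.$$

The template load of the good slots peaks at the time of one of them, so it is at most $2$. By Lemma 2(a), the schools assigned in Step 3 have load at most $3$. ∎

**Proof of Theorem 2.** Solve the LP and list the configurations in the resulting distributions. Their probabilities satisfy one equation per school and $T$ load constraints. In a basic feasible solution of this system, at most $T$ schools use more than one configuration. Schedule all other schools as prescribed, with load at most $1$, and use this solution's distributions for the rest.

Repeat Algorithm 1 while $n\ge\Lambda^{20}$, recomputing the classes in each round. By Proposition 4 there are $O(\log\log T)$ rounds.

When $0<n<\Lambda^{20}$, treat all remaining schools as one set $C$. By (3), the ordinary method of conditional expectations finds configurations with
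$$\frac{F_0}{Te^\Lambda}+\frac{F_C}{n\Lambda e^a}\le2.$$
The number of overloaded schools is at most $2\Lambda^{21}(e/a)^a<1$. As before, the load is at most $a+4$.

The total load is $O(a\log\log T)=O(\gamma(T))$. ∎

## 6. Hardness of Approximation

Tags also give a lower bound that does not depend on the formulation.

**Theorem 3 (Hardness).** *Fix any constant $c\ge1$, and consider Problem 1 with zero windows and an explicitly listed menu.*

*(a) With times written in binary, it is NP-hard to approximate $OPT$ within a factor $c$.*

*(b) There is no $c$-approximation running in time polynomial in $T$ and the number of routes, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

We use the following theorem of Zuckerman [15], which derandomizes a result of Håstad [6]. For every $\xi>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\xi}$ from those with independence number at most $n^\xi$.

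**Proof of Theorem 3.** Fix an integer $L>3c$. Put $r=2^{L+1}$, $\xi=1/(2r)$ and $\alpha=\lceil n^{1-\xi}\rceil$, and take a graph on $\{1,\dots,n\}$ with $n$ large. Define
$$k_0=1,\quad b_0=0,\qquad k_{j+1}=r(k_j-b_j),\quad b_{j+1}=rb_j+k_j-b_j.$$
The ratios $\theta_j=b_j/k_j$ satisfy $\theta_{j+1}=\theta_j/(1-\theta_j)+1/r$. By induction, $\theta_j\le(2^j-1)/r<1/2$ for $j\le L$.

*Construction.* We use the cells and tags of Section 4.1. Stage $j$ has a set of cells of equal depth, called *sites*, and a family of *groups*, each consisting of $k_j$ sites. At stage $0$, the cell of depth $0$ is the only site and forms the only group. For $j<L$, stage $j+1$ is built as follows.

1. A *type* is a set of $b_j+1$ sites contained in a group of stage $j$. Choose $p$ and $A$ so that the types can receive distinct words.
2. For each type $Q$ and each site $y\in Q$, reserve a separate child of $y$. Let $Z$ be the number of these children plus the current size of the menu. Put $\varepsilon=1/(4pL)$ and $D=16p^2L^2Z$. In each child reserved for $Q$, place the pattern of its word. The leaves are called *rows*.
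3. In each row, child $2v-1$ is a new site, labelled by vertex $v$. Add the first time of child $2v-2$ to the menu, and call it the *gate* of this site.
4. For each type, create $J=\alpha N$ schools and tag them with its word. Give each a main bundle of weight $1$ whose length is three times that of a new site.
5. Form new groups in all possible ways as follows. Choose $k_j-b_j$ sites of an old group, one row inside each, and an $r$-clique of the graph for each row. The new group consists of the sites labelled by these cliques.

The menu consists of the gates of all stages. Choose $\beta$ larger than $2n$, every $D$, and the number of types at every stage.

*Size.* The numbers $L$ and $k_j$ are constants. Hence the numbers of groups and types are polynomial in the number of sites.

For (a), take $p=1$ and let $A$ be the number of types. By induction on the stage, the numbers of sites and schools, the denominator $K$, and the values $\beta$ and $H$ are polynomial in $n$. So there are polynomially many routes and menu times, each described by polynomially many bits.

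For (b), take $A=2$ and let $p\ge1$ be logarithmic in the number of types. Then $H=(\log n)^{O(1)}$. All the other quantities, including $T=\beta^H$, are $2^{(\log n)^{O(1)}}$.

*Completeness.* Suppose that $S$ is an independent set of size $\alpha$. Call a site *dirty* if its label is in $S$ or if it lies in a dirty site of the previous stage. The site of stage $0$ is clean. A clique meets $S$ at most once. By induction, a group of stage $j$ therefore has at most $b_j$ dirty sites, and every type contains a clean site.

For each type, choose a clean site in it. In each of the type's $N$ rows there, start one school at the gate of every vertex in $S$.

A main bundle starting at a gate stays in its row and meets only one site of that row, which is dirty. Schools of later stages stay inside clean sites, so main bundles of different stages do not overlap. Within a stage, at most two main bundles overlap. By Lemma 1(a), the tags add at most $4p\varepsilon=1/L$ per stage. Thus $OPT\le3$.

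*Soundness.* Suppose that the independence number is at most $n^\xi$. The Ramsey number $R(r,m)$ is at most $m^{r-1}$, and $(n^\xi+1)^{r-1}\le\sqrt n$. So every set of at least $\sqrt n$ vertices contains an $r$-clique.

Fix a schedule of load at most $L$, and a type $Q$ used to build stage $j+1$. Every menu time is a gate of an earlier stage or lies in a row of this stage. Each earlier gate hosts at most $L\le J/(2Z)$ schools of $Q$. By Lemma 1(b), each child reserved for another type hosts at most $2pLJ/(\varepsilon D)=J/(2Z)$ of them.

Hence at least $J/2$ schools of $Q$ start in its own $(b_j+1)N$ rows. Some row receives at least $\alpha/(2b_j+2)$ of them. At most $L$ start in any one child of that row, and a school starting in child $2v-3$ or $2v-2$ covers the site labelled $v$. After discarding the schools that start in child $2n-1$, we find at least
$$\frac{\alpha/(2b_j+2)-L}{2L}\ge\sqrt n$$
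covered sites in the row. Their labels include an $r$-clique.

Thus, among any $b_j+1$ sites of a group of stage $j$, one contains a row with a clique of sites covered by main bundles of stage $j+1$. At least $k_j-b_j$ sites of the group have this property, and their covered cliques form a group of stage $j+1$.

By induction, some group of stage $L$ has all its sites covered by a main bundle from every stage. Therefore $OPT\ge L>3c$, and a $c$-approximation would distinguish the two cases. ∎

## 7. Discussion

Giving all schools the same menu reduces the worst-case ratio $OPT/B$ from nearly logarithmic to $\Theta((\log\log T)^2/\log\log\log T)$, but does not make it constant. These results are asymptotic. The lower bounds use long horizons, highly irregular menus and large schools, so they are consistent with the small gaps observed in [14] on an evenly spaced menu.

Two questions remain. The first is to determine the ratio as a joint function of $T$ and $R_{max}$. The second is whether the hardness in Theorem 3 can be raised to $\Omega(\gamma(T))$, or whether a stronger relaxation gives a better approximation for zero windows.
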